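# A Case for a One-variable Proof of Non-concavity in Ordinal Peer-evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal peer evaluation infers the skills of students from their pairwise comparisons of one another's work. Shah, Bradley, Parekh, Wainwright and Ramchandran proved that when skills range over the real line and the comparison probability obeys three natural axioms, no strictly increasing transform of this probability is concave. Their proof has five steps and passes through a count of discontinuities. In this paper, we prove the theorem in one paragraph, by fixing the two answers and varying only the grader. The proof needs just two of the axioms: monotonicity in answer quality and dependence on the grader. It also covers the logarithm of a probability that may vanish. Under the same two axioms, a separate short argument extends the result to skills confined to intervals, without the earlier requirement of a random or a perfect grader.

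## 1 Introduction

In a course too large for its staff to grade, each student can be shown pairs of answers and asked to pick the better one. It is natural to let a model of these comparisons depend on the skill of the grader as well as on the skills of the two authors. It is also natural to want a concave log-likelihood, so that the skills can be estimated by convex optimization.

Shah et al. [1, Theorem 1] showed that these two goals conflict. For real-valued skills, if the comparison probability obeys two monotonicity axioms and depends on the grader, then no strictly increasing transform makes it concave. Theirs is the only proof of this theorem that we know of. Two related impossibility results have short proofs, but concern different hypotheses. Shah and Zhou [2] rule out convex objectives for crowdsourcing, assuming that the model contains a worker who answers at random and strictly distinguishes that worker from slightly abler ones. The axioms of [1] supply no such worker. Makhijani and Ugander [3] rule out log-concavity for models with intransitive preferences, in a setting with no grader parameter.

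In this paper, we argue that the theorem of [1] is a statement about one variable. Every grader picks the better of two fixed answers with probability at least one half. The transformed probability is therefore bounded below as the grader varies. A concave function on the real line that is bounded below is constant, so the grader cannot matter.

This fact about concave functions is classical [4, Corollary 8.6.2], and we include its one-line proof. It has been applied to monotone transforms elsewhere (e.g., [5]), and a version of it closes the last step of the proof in [1]. Our contribution is to observe that it applies at the outset, which makes the rest of that proof unnecessary.

Section 2 compares the two proofs. Section 3 states the model and the results, including an extension to skills confined to intervals. Section 4 concludes, and the appendix contains the proofs.

## 2 Five Steps vs. One Variable

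### 2.1 Obtaining a Bound

The proof in [1] assumes concavity and works with two variables: the skill of the grader and the gap between the answers. Its first three steps establish strict inequalities, ending with the claim that any increase in the gap outweighs any loss of grading skill. The fourth deduces that a gap at which the grader matters is a discontinuity of one of countably many monotone functions, so there are only countably many such gaps. The fifth traps each such gap between two at which the grader does not matter. This yields a bounded concave function of the grader's skill, which must be constant.

The first four steps thus serve to produce a bound. Only a lower bound is needed, and a tie between the answers already provides one.

### 2.2 The Logarithm

In [1], the transform $m$ is real-valued on all of $[0,1]$. In that case even the trivial lower bound $m(0)$ suffices. The main application, however, is $m=\log$, for which $m(0)=-\infty$. We therefore allow this value, and use the bound $m(1/2)$, which is always finite.

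## 3 Modeling and Non-concavity in Ordinal Peer-evaluation

We first recall the setting of [1] and state the main theorem. We then turn to restricted ranges of skill.

### 3.1 Unrestricted Skills

Let
$$p(g,x,y) := P(i : j>\ell \mid w_i=g,\ w_j=x,\ w_\ell=y)$$
denote the probability that a grader of skill $g$ prefers the answer of a student of skill $x$ to that of a student of skill $y$. As in [1], the grader picks exactly one of two anonymous answers. Accordingly, a *model* is a $[0,1]$-valued function $p$ with
$$p(g,x,y)+p(g,y,x)=1. \tag{1}$$
In particular, $p(g,y,y)=\frac12$. The axioms of [1] are as follows.

**Axiom 1 (Monotonicity in the grader)** As $g$ increases, $p(g,x,y)$ does not decrease if $x>y$, and does not increase if $x<y$.

**Axiom 2 (Monotonicity in answer quality)** The value $p(g,x,y)$ does not decrease when $x$ is raised or $y$ is lowered.

**Axiom 3 (Dependence on the grader)** For some $x$ and $y$, the function $g\mapsto p(g,x,y)$ is not constant.

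A *transform* is any strictly increasing function $m:[0,1]\to\mathbb{R}\cup\{-\infty\}$. Note that only $m(0)$ can be infinite. Concavity has its usual meaning for functions that may take the value $-\infty$. We assume no continuity of $p$ or of $m$.

The following result contains Theorem 1 of [1]. It is proved in Appendix A.1.

**Theorem 1** *Let $p$ be a model on $\mathbb{R}^3$ obeying Axioms 2 and 3, and let $m$ be a transform. Then $m\circ p$ is not concave. In fact, for some fixed $x$ and $y$, it is not concave in $g$ alone.*

Taking $m=\log$ gives the first corollary of [1]. The second follows because concavity is preserved when some of the variables are held fixed.

**Corollary 1** *No model on $\mathbb{R}^3$ obeying Axioms 2 and 3 is log-concave.*

**Corollary 2** *Suppose the comparison probability has further parameters, such as a grader's bias, and some fixed setting of them gives a model on $\mathbb{R}^3$ obeying Axioms 2 and 3. Then no transform of the probability is jointly concave in all its parameters.*

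### 3.2 Skills Restricted to Intervals

Corollary 3 of [1] extends the impossibility to skills in an interval, provided that the model includes a random or a perfect grader. That corollary relies on a step of the original proof which we have bypassed, so we give it a separate argument. The argument shows that the proviso can be dropped.

**Theorem 2** *Let $I,J\subseteq\mathbb{R}$ be intervals, let $p$ be a model on $J\times I\times I$ obeying Axioms 2 and 3, and let $m$ be a transform. Then $m\circ p$ is not concave.*

Here one variable no longer suffices. Consider the Refereed Bradley-Terry-Luce model of [1],
$$p(g,x,y)=\frac{1}{1+\exp(-(ag+b)(x-y))},$$
with all skills in $[L,U]$, where $L<U$, $a>0$ and $aL+b>0$. This model obeys all three axioms and has neither a random nor a perfect grader. Its logarithm is concave in $g$ for every fixed $x$ and $y$. By Theorem 2, no transform of it is jointly concave.

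The geometric idea behind Theorem 2 comes from utility theory, where straight but non-parallel level sets are a known obstruction to concave representation; see Aumann [6] and Reny [7]. Our proof, in Appendix A.2, is direct and uses no result from these papers. It shares with [1] the device of exchanging the two answers to reverse an inequality. Theorem 1 does not depend on it.

## 4 Conclusions

For skills ranging over the real line, the impossibility theorem of [1] follows from one observation: under Axiom 2, no grader does worse than a fair coin. Axiom 1 plays no role. Under Axioms 2 and 3, confining the skills to intervals does not restore concavity, even if random and perfect graders are excluded.

## Appendix

### A.1 Proof of Theorem 1

By Axiom 3, there are $x,y$ for which $\varphi(g):=m(p(g,x,y))$ is not constant. By (1), exchanging $x$ and $y$ preserves this property, so we may take $x\ge y$. Axiom 2 gives $p(g,x,y)\ge p(g,y,y)=\frac12$, and hence $\varphi\ge m(\frac12)>-\infty$. Pick $u,v$ with $\varphi(u)>\varphi(v)$. If $\varphi$ were concave, then beyond $v$ it would lie on or below its secant line through $u$ and $v$, so that
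$$m(\tfrac12)\ \le\ \varphi\big(v+t(v-u)\big)\ \le\ \varphi(v)-t\big(\varphi(u)-\varphi(v)\big)\qquad\text{for all } t>0 .$$
The right side tends to $-\infty$ as $t\to\infty$, a contradiction. ■

### A.2 Proof of Theorem 2

Suppose that $m\circ p$ is concave. By Axiom 3 and (1), there are $x>y$ in $I$ and $g_0,g_1\in J$ with $p(g_0,x,y)<p(g_1,x,y)$. Put $c=\frac{x+y}{2}$, $d=\frac{x-y}{2}$ and $h=m(\frac12)$, and define
$$F(g,s):=m\big(p(g,\,c+sd,\,c-sd)\big),\qquad g\in J,\ s\in[-1,1].$$
The function $F$ is concave, equals $h$ when $s=0$, and is non-decreasing in $s$ by Axiom 2. In particular, it is finite and at least $h$ for $s\ge0$. By (1),
$$F(g,s)\le F(g',s')\iff F(g,-s)\ge F(g',-s'). \tag{2}$$
Write $F_k(s):=F(g_k,s)$ for $k=0,1$, and let $\delta:=F_1(1)-F_0(1)>0$. We establish two claims.

- Step 1: The function $F_1$ is continuous on $[0,1]$.
- Step 2: If $s\in[0,1]$ satisfies $F_1(s)-F_0(s)\ge\delta$, then some $t\in[0,1]$ satisfies both $F_1(t)-F_0(t)\ge\delta$ and $F_1(t)\le F_1(s)-\delta$.

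Starting from $s=1$ and repeating Step 2 drives $F_1$ below $h$ at a point of $[0,1]$, which is the desired contradiction.

*Proof of Step 1:* A finite concave function on $[0,1]$ is continuous on $(0,1)$. Continuity at $1$ follows from $(1-s)h+sF_1(1)\le F_1(s)\le F_1(1)$. For continuity at $0$, note that (2) gives $F_0(-1)>F_1(-1)$, so $F_0(-1)$ is finite. For $s\in(0,1]$, the point $\frac{1}{1+s}(g_1,s)+\frac{s}{1+s}(g_0,-1)$ has second coordinate $0$. Concavity therefore yields
$$h\ \le\ F_1(s)\ \le\ (1+s)h-sF_0(-1),$$
and the right side tends to $h$ as $s\to0$.

*Proof of Step 2:* Since $F_1(0)=h\le F_0(s)<F_1(s)$, Step 1 provides $t\in[0,s)$ with
$$F_1(t)=F_0(s)\le F_1(s)-\delta .$$
Consider the rectangle with corners $(g_0,s)$, $(g_1,s)$, $(g_1,t)$ and $(g_0,t)$, and let $(\bar g,\bar s)$ be its center. By (2), we have $F_1(-t)=F_0(-s)$, so concavity gives $F(\bar g,-\bar s)\ge F_0(-s)$. Applying (2) again gives $F(\bar g,\bar s)\le F_0(s)$. Concavity along the diagonal from $(g_1,s)$ to $(g_0,t)$ now yields
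$$F_1(s)+F_0(t)\ \le\ 2F(\bar g,\bar s)\ \le\ 2F_0(s)\ =\ F_0(s)+F_1(t).$$
Hence $F_1(t)-F_0(t)\ge F_1(s)-F_0(s)\ge\delta$. ■
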